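# Beyond Random Graphs: Optimal Distance-Preserving Embeddings in Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Landmark embeddings describe each node of a network by its distances to selected node sets, and estimate shortest paths from below by the $\ell_\infty$ distance. On sparse random graphs, $n^{1-\varepsilon+o(1)}$ coordinates are known to recover a $1-\varepsilon$ fraction of almost every distance. We determine what is possible when randomness is dropped and only sparsity is kept.

If $2k+1-\frac2\ell<D<2k+1-\frac2{\ell+1}$ for integers $k,\ell\ge1$, then the worst-case dimension for distortion $D$ on almost all pairs of an $m$-edge graph is $m^{1/(2k-1/\ell)}$, up to polylogarithmic factors. The same holds at the left endpoint for graphs of polylogarithmic diameter, so this infinite staircase covers every real $D\ge1$. Landmark coordinates attain the bound, and no non-expanding map into $\ell_\infty$ beats it, even on graphs of maximum degree three.

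When every pair must be preserved, we show that the optimal exponent is $1$ for $D<2$, is $2/3$ for $2\le D<7/3$, and is $2/(D+1)$ at every integer $D$. All lower bounds are unconditional.

## 1 Introduction

Shortest-path distances are expensive to store and to recompute on large networks. A standard remedy is to give each node a short vector from which distances can be estimated. In a *landmark embedding*, each coordinate is the distance to a set of nodes (Bourgain, 1985; Das Sarma et al., 2010). The largest coordinate difference never exceeds the true distance. The question is how many coordinates are needed to make it at least a $1/D$ fraction of that distance.

Two guarantees are available. Matoušek (1996) obtains distortion $2k-1$ with about $n^{1/k}$ coordinates on every graph, for each integer $k$. This saves nothing below distortion $3$. Le, Ruiz, and Dhara (2026) obtain distortion $D$ on almost all pairs with $n^{1/D+o(1)}$ coordinates, for every real $D>1$, but they assume a sparse inhomogeneous random graph.

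Their motivating question is how far realistic assumptions improve on the worst case. Real networks are usually sparse, but they need not resemble a random graph. In this paper we find the optimal dimension exponent under sparsity alone. For integers $k,\ell\ge1$, put

$$D_{k,\ell}=2k+1-\frac2\ell,\qquad \gamma(D)=\frac1{2k-1/\ell}\quad\text{for } D_{k,\ell}\le D<D_{k,\ell+1}.$$

These intervals partition $[1,\infty)$.

| $D$ | $[1,2)$ | $[2,\frac73)$ | $[\frac73,\frac52)$ | $\uparrow3$ | $[3,4)$ | $[4,\frac{13}3)$ | $[\frac{13}3,\frac92)$ | $\uparrow5$ | $[5,6)$ |
|---|---|---|---|---|---|---|---|---|---|
| $\gamma(D)$ | $1$ | $\frac23$ | $\frac35$ | $\downarrow\frac12$ | $\frac13$ | $\frac27$ | $\frac3{11}$ | $\downarrow\frac14$ | $\frac15$ |

**Theoretical Contributions.** We prove three results.

- **A Guarantee for Every Sparse Graph (Theorem 4.1):** Up to polylogarithmic factors, $m^{\gamma(D)}$ landmark sets give distortion $D$ on almost all pairs of any $m$-edge graph. At the points $D=D_{k,\ell}$, the extra factor is instead a power of the diameter.

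- **A Matching Lower Bound at Every Distortion (Theorem 4.2):** Some graphs of maximum degree three and logarithmic diameter need $n^{\gamma(D)}/\operatorname{polylog}n$ coordinates, even if arbitrary Lipschitz coordinates are allowed. In particular, for $\varepsilon<1/2$, sparsity alone gives no polynomial saving for $(1-\varepsilon)$-approximation.

- **Extension to All Pairs (Theorems 5.1 and 5.2):** At every integer distortion $D$, the optimal exponent for preserving all distances of a sparse graph is $2/(D+1)$. This improves Matoušek's bound on sparse graphs by a polynomial factor at every even $D$. It also shows that dimension $n^{1-\Omega(1)}$ first becomes possible at distortion exactly $2$.

**Methodological Contributions.** Random-graph analyses obtain neighborhood growth from the model. We obtain it from the assumption that every landmark set performs badly. That assumption forces expansion inside every dense set of unresolved pairs. With few edges, expansion in turn forces many nodes to be close to one another. The two kinds of growth multiply, and they produce a ball that is a good landmark set after all.

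### 1.1 Related Work

Matoušek's bound is nearly optimal for general metrics under the Erdős girth conjecture, and distortion below $3$ requires dimension $\Omega(n)$; see Filtser, Gottlieb, and Krauthgamer (2019). The hard graphs are dense. In terms of the number of edges, they give only about $m^{1/2}$ for $D<3$. Bounded-degree expanders need dimension $n^{\Omega(1/D)}$ in every norm (Naor, 2017), which does not identify the exponent.

The closest results concern distance oracles. Pătraşcu and Roditty (2014) obtained stretch $2$ with space $\widetilde O(m^{5/3})$. Abraham and Gavoille (2011) and Pătraşcu, Roditty, and Thorup (2012) extended this to other stretches. The latter authors also showed, under a set-intersection hypothesis, that the optimal space for constant query time below stretch $3$ has steps at $3-2/\ell$.

These are the steps of $\gamma$ with $k=1$, and our hard graphs are modeled on the layered set-intersection instances from this line of work. Theorem 5.1 also follows the case distinction of the stretch-$2$ oracle. An oracle, however, may consult tables indexed by pairs of nodes, so it does not provide Lipschitz coordinates. Our lower bounds use no hardness hypothesis.

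Recently, Kadria and Roditty (2026) proved a space lower bound $\widetilde\Omega(m^{1+2/(D+1)})$ for pivot-based oracles under a girth conjecture, and the same bound with $8/5$ in place of $2$ unconditionally. Kopelowitz, Korin, and Roditty (2026) gave conditional lower bounds for approximate distance labels in sparse graphs.

Embeddings that ignore a small fraction of pairs were introduced by Kleinberg, Slivkins, and Wexler (2009). There, an ignored pair may be distorted in either direction. Here, as for any landmark embedding, no distance may be overestimated.

## 2 Landmark-Based Distance-Preserving Embeddings

Graphs are connected, undirected, and unweighted, with $n\ge2$ nodes. The *size* of $G=(V,E)$ is $m=\max\{|V|,|E|\}$. We write $d$ for shortest-path distance, $B_r(A)=\{x:d(x,A)\le r\}$, and $\operatorname{vol}(A)=\sum_{x\in A}\deg x$. Pairs are ordered.

### 2.1 Landmark-Based Embeddings

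A *coordinate* is a $1$-Lipschitz function $f:V\to\mathbb R$. A *landmark coordinate* has the form $d(\cdot,S)$ with $\emptyset\ne S\subseteq V$. An *embedding of dimension $R$* is a list of $R$ coordinates, or equivalently a non-expanding map into $\ell_\infty^R$. Its estimate is

$$\underline d(u,v)=\max_{j\le R}|f_j(u)-f_j(v)|\le d(u,v).$$

The embedding *serves* $(u,v)$ at distortion $D$ if $\underline d(u,v)\ge d(u,v)/D$.

### 2.2 Distortion on Worst-Case Graphs

**Theorem 2.1 (Matoušek, 1996).** *For every integer $k\ge1$, every graph has an embedding of dimension $O(kn^{1/k}\log n)$ that serves all pairs at distortion $2k-1$.*

Le, Ruiz, and Dhara (2026) use this formula with real $k$ as their worst-case benchmark, which gives exponent $2/(D+1)$. Integrality cannot be dropped. Indeed, $\gamma(D)>2/(D+1)$ for every $D\in(1,3)$ not of the form $3-2/\ell$. By Theorem 4.2, random graphs therefore improve on the worst case by more than that benchmark suggests.

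## 3 Random Butterfly Graphs

This section introduces the graphs used for the lower bound. Constants may depend on the fixed integers $k,\ell\ge1$.

### 3.1 Graph Model

A *butterfly* over the alphabet $[q]$ has levels $0,\dots,\ell+1$. Level $0$ (the inputs) and level $\ell+1$ (the outputs) are copies of $[q]^\ell$. For $1\le j\le\ell$, level $j$ consists of the words in $[q]^\ell$ with the $j$-th letter erased. Each word contributes a path through its images in the successive levels.

Every input $x$ is joined to every output $y$ by a path of length $\ell+1$. Between levels $j$ and $j+1$, this path uses the edge of the word $y_1\cdots y_jx_{j+1}\cdots x_\ell$.

Let $q\to\infty$, and set

$$h=(2k+1)(\ell+1),\qquad s=\lceil\log^2q\rceil,\qquad N=s^{h+1}q^{2k\ell-1},\qquad M=N/q^\ell.$$

Take disjoint sets $U,W$ of $N$ *terminals* each. A *route* consists of $M$ disjoint butterflies. Their inputs are identified with $U$, and their outputs with $W$, by independent uniform bijections.

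The graph $H$ is the union of $s$ independent routes, which share only terminals, together with an apex joined to every terminal by a separate path of length $h$. It has $O(sN)$ edges and diameter $O(1)$.

### 3.2 Model Properties

**Lemma 3.1 (Typical Distances).** *All but $O(N^2/s)$ pairs $(u,w)\in U\times W$ satisfy $d_H(u,w)\ge h-2=(\ell+1)D_{k,\ell+1}$.*

**Lemma 3.2 (Lipschitz Concentration).** *With probability tending to $1$, every function $f:U\cup W\to\mathbb R$ that is $1$-Lipschitz for $d_H$ satisfies $|f(u)-f(w)|>\ell+1$ on at most $8N^2/q^\ell$ pairs of $U\times W$.*

A standard subdivision transfers such properties to bounded degree.

**Lemma 3.3 (Degree Reduction).** *Fix $\epsilon\in(0,1)$. Let $H$ be any graph of size $m$, let $T\subseteq V(H)$, and let $1\le\mu\le m$ be an integer. There are a graph $G$ of maximum degree at most three, disjoint sets $Y_x\subseteq V(G)$ of size $\mu$ for $x\in T$, and $\Lambda=O_\epsilon(\log m)$ such that*

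$$\Lambda d_H(x,y)\le d_G(x',y')\le(1+\epsilon)\Lambda d_H(x,y)$$

*for distinct $x,y\in T$ and all $x'\in Y_x$, $y'\in Y_y$. Only $O_\epsilon(m\log m)$ nodes lie outside the sets $Y_x$, and $\operatorname{diam}G=O(\Lambda\operatorname{diam}H)$.*

*Proofs.* See Sections 6.1–6.3.

## 4 Embedding Distortion in Sparse Graphs

### 4.1 Main Results: The Optimal Dimension for Almost All Pairs

**Theorem 4.1 (Dimension Upper Bound).** *Let $D_{k,\ell}\le D<D_{k,\ell+1}$ and $0<\delta\le1/2$. Let $G$ have $n$ nodes and size $m$. Define*

$$C=108k+\ell+90,\qquad \sigma=\min\left\{\operatorname{diam}G,\ 1+\frac{\log n}{\log(D/D_{k,\ell})}\right\},$$

*where the second term is infinite if $D=D_{k,\ell}$. Then at most $(\sigma/\delta)^{C+1}m^{\gamma(D)}$ landmark coordinates serve all but at most $\delta n^2$ pairs at distortion $D$.*

**Theorem 4.2 (Dimension Lower Bound).** *Fix $D\ge1$ and $0\le\delta<1/2$. There are arbitrarily large $n$-node graphs of maximum degree three and diameter $O(\log n)$ on which every embedding that serves all but at most $\delta n^2$ pairs at distortion $D$ has dimension at least*

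$$n^{\gamma(D)}/(\log n)^{O(1)}.$$

The complete proofs are in Sections 6.7 and 6.8. The upper bound is a greedy application of the following statement.

**Proposition 4.3.** *Let $t>0$ and $0<\delta\le1/2$. Let $F$ be a symmetric set of at least $\delta n^2$ pairs, each at distance at least $D_{k,\ell}\,t$. With $C$ as above, put*

$$K=\delta^{-C}m^{1/(2k-1/\ell)}.$$

*Then some set $S$ satisfies $|d(u,S)-d(v,S)|\ge t$ for at least $n^2/K$ pairs $(u,v)\in F$.*

*Proof.* See Section 6.6.

**Proof Sketch.** Take $t=1$ and $m\approx n$, and suppose that no such $S$ exists. Then, within any dense part of $F$, one unit of distance enlarges sets by a factor of about $K$.

A sparse graph can expand this fast only if its paths share edges heavily. Following a path partway and turning back then reaches about $K^{1-1/\ell}$ nodes within distance $2-2/\ell$. Another $2k-2$ units of distance raise this number to $K^{2k-1-1/\ell}\approx n/K$.

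The resulting ball has radius $D_{k,\ell}-1$, so it is at distance at least $1$ from every $F$-partner of its center. Used as a landmark set, it resolves about $n^2/K$ pairs.

**Remark 4.4.** The landmark sets must depend on the graph. For any $D<3$, uniform sampling needs $\Omega(n)$ sets even on a tree.

To see this, choose an integer $L$ with $3L/D>L+1$. Join two centers by a path of length $L$, and attach to each center $N$ leaves and $N$ legs of length $L$. Tips of legs on opposite sides are at distance $3L$. A landmark set can serve such a pair only if it meets one of their two legs and misses one of the two sets of $N$ leaves. For $j$ independent uniform samples, this has probability at most $(4jL/n)(1-N/n)^{j-1}=O_L(1/n)$.

### 4.2 Supporting Lemmas on Neighborhood Growth

We work in the setting of Proposition 4.3 and rescale distances so that $t=1$. Write $\Gamma(A)=\{x:d(x,A)<1\}$. Say that $S$ *separates* $(u,v)$ if $|d(u,S)-d(v,S)|\ge1$. Both lemmas assume that the proposition fails:

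$$\text{every landmark set separates fewer than } n^2/K\text{ pairs of }F.\tag{H}$$

**Lemma 4.5 (Forced Expansion).** *Assume (H). Let $\delta^{26}\le\beta\le\delta$, and suppose $P_1,P_2\subseteq V$ satisfy $|F\cap(P_1\times P_2)|\ge\beta n^2$. There are $Q_i\subseteq P_i$ with $|Q_i|\ge\beta n/4$ such that, for $i=1,2$ and every $A\subseteq Q_i$,*

$$|\Gamma(A)\cap Q_{3-i}|\ge\frac{\beta^2}{72}\min\{K|A|,n\}.$$

Set

$$\rho=1-\frac1\ell,\qquad \Delta=\delta^{-54k}\frac{n}{K^{2k-1}}.$$

Call $P\subseteq V$ *thin* if $|B_{2\rho}(x)\cap P|\le\Delta$ for every $x\in P$. Subsets of thin sets are thin. The next lemma is the only place where the number of edges matters.

**Lemma 4.6 (Thin Sets Carry Few Pairs).** *Assume (H). If $P_1$ and $P_2$ are thin, then $|F\cap(P_1\times P_2)|<\delta^{26}n^2$.*

*Proofs.* See Sections 6.4 and 6.5.

## 5 Extension to All Pairs

We now allow no exceptional pairs. The upper bound uses landmark coordinates in which each landmark may carry an additive offset.

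**Theorem 5.1 (All-Pairs Upper Bound).** *For every integer $k\ge1$, every graph of size $m$ has an embedding of dimension $O(m^{2/(2k+1)}\log^3m)$ that serves all pairs at distortion $2k$.*

**Theorem 5.2 (All-Pairs Lower Bound).** *Fix a real $D\ge1$ and $a<2/(D+1)$. There are arbitrarily large $n$-node graphs of maximum degree three and diameter $O(\log n)$ on which serving all pairs at distortion $D$ requires dimension at least $n^a$.*

*Proofs.* See Sections 6.9 and 6.10.

Let $\gamma_{\rm all}(D)$ be the infimum of those $a$ for which dimension $O(m^a)$ suffices to serve all pairs of every graph at distortion $D$. Theorems 2.1, 4.2, 5.1, and 5.2 give the following.

**Corollary 5.3.** *For every $D\ge1$, $\gamma_{\rm all}(D)\ge\max\{\gamma(D),2/(D+1)\}$. Moreover,*

$$\gamma_{\rm all}(D)=\begin{cases}1,&1\le D<2,\\ 2/3,&2\le D<7/3,\\ 2/(D+1),&D\text{ an integer}.\end{cases}$$

## 6 Proofs

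### 6.1 Proof of Lemma 3.1

Fix $u\in U$, and consider a shortest path from $u$ to a node of $W$, of length less than $h-2$. It avoids the paths to the apex, so each edge changes the level by one. Its length therefore has the parity of $\ell+1$, which is the parity of $h$. Hence its length is at most $h-4$.

Cut the path at its terminals. Each segment lies in one butterfly and is of one of two kinds.

- A *crossing* joins $U$ and $W$. It has length at least $\ell+1$. Given its start, there are at most $sq^\ell$ possible endpoints.
- A *return* ends on the side where it starts. If its length is $2a$, it goes at most $a$ levels deep, so only the letters erased in those levels can change. There are at most $sq^a$ possible endpoints.

The number $j$ of crossings is odd and less than $2k+1$, so $j\le2k-1$. The half-lengths of the returns sum to at most $(2k+1-j)(\ell+1)/2-2$. The total exponent of $q$ is thus at most

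$$j\ell+\frac{(2k+1-j)(\ell+1)}2-2.$$

This expression is nondecreasing in $j$, and it equals $2k\ell-1$ at $j=2k-1$. There are at most $h$ segments, and $O(1)$ possible sequences of kinds and lengths. Consequently, only $O(s^hq^{2k\ell-1})=O(N/s)$ nodes of $W$ are reached. ∎

### 6.2 Proof of Lemma 3.2

Fix a set $A$ of $2M$ terminals on one side. In a given route, the probability that $A$ meets at most $M/2$ butterflies is at most $2^M2^{-2M}=2^{-M}$. The probability that this happens in at least $s/2$ routes is at most $2^{s-Ms/2}$.

There are at most $2N^{2M}$ choices of $A$, while $M\to\infty$ and $s/\log N\to\infty$. So, with probability tending to $1$, every such set meets more than half of the butterflies in more than half of the routes. On this event, any $A\subseteq U$ and $A'\subseteq W$ with at least $2M$ elements each meet a common butterfly. In particular, $d_H(A,A')\le\ell+1$.

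Let $f$ be $1$-Lipschitz, and let $\theta$ be its $2M$-th largest value on $U$, counted with multiplicity. The sets

$$A=\{u\in U:f(u)\ge\theta\},\qquad A'=\{w\in W:f(w)<\theta-\ell-1\}$$

contain no pair at distance at most $\ell+1$. Hence $|A'|<2M$.

If $f(u)-f(w)>\ell+1$, then $f(u)>\theta$ or $w\in A'$. This accounts for at most $4MN$ pairs. Applying the same argument to $-f$ gives the total $8MN=8N^2/q^\ell$. ∎

### 6.3 Proof of Lemma 3.3

Replace each node $x$ by a balanced binary tree with one leaf for each incident edge. If $x\in T$, join its root to the root of a further balanced binary tree on a set $Y_x$ of $\mu$ new nodes. The resulting trees have diameter at most some $\tau=O(\log m)$, with $\tau\ge1$. Replace each edge by a path of length $\Lambda=\lceil2\tau/\epsilon\rceil$ between its two leaves.

Let $r=d_H(x,y)\ge1$. Every path from $Y_x$ to $Y_y$ traverses at least $r$ connecting paths. Following a shortest path of $H$ costs at most $\Lambda r+\tau(r+1)\le(1+\epsilon)\Lambda r$. The bounds on degree, size, and diameter follow from the construction. ∎

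### 6.4 Proof of Lemma 4.5

Some node has at least $\delta n$ partners in $F$. As a single landmark it separates all these pairs, so (H) gives $K<n/\delta$. Put

$$a=\left\lceil\frac{8n}{\beta K}\right\rceil\le\frac{9n}{\beta K},\qquad \kappa=\frac{\beta^2K}{72}.$$

Since $K\ge\delta^{-C}\ge72/\beta^2$, we have $a\le\beta n/8$. Also $2a\kappa\le\beta n/4$.

View $F\cap(P_1\times P_2)$ as a bipartite graph on disjoint copies of $P_1$ and $P_2$. Repeatedly delete nodes of degree less than $\beta n/2$. Fewer than $\beta n^2$ edges are removed. We are left with nonempty sides $R_1,R_2$ and minimum degree at least $\beta n/2$.

Now start from $Q_i=R_i$. Whenever a nonempty $A\subseteq Q_i$ satisfies

$$|A|\le a\quad\text{and}\quad|\Gamma(A)\cap Q_{3-i}|<\kappa|A|,$$

delete $A$ from $Q_i$. We claim that each side loses fewer than $a$ nodes.

Otherwise, stop when one side, say the first, has for the first time lost at least $a$ nodes. The set $A^*=R_1\setminus Q_1$ then satisfies $a\le|A^*|<2a$, while $|R_2\setminus Q_2|<a$. Since $Q_2$ only shrinks, $|\Gamma(A^*)\cap Q_2|<2a\kappa$. Every node of $A^*$ therefore has at least

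$$\beta n/2-a-2a\kappa\ge\beta n/8$$

partners outside $\Gamma(A^*)$. The landmark set $A^*$ separates at least $a\beta n/8\ge n^2/K$ pairs, contrary to (H).

When the process ends, $|Q_i|\ge\beta n/2-a\ge\beta n/4$. Every $A\subseteq Q_i$ of size at most $a$ expands by the factor $\kappa$. A larger $A$ contains a subset of size $a$, so $|\Gamma(A)\cap Q_{3-i}|\ge\kappa a\ge\beta n/9\ge\beta^2n/72$. ∎

### 6.5 Proof of Lemma 4.6

Since $n\le m$ and $K^{2k-1/\ell}\ge\delta^{-C}m$, the definition of $\Delta$ gives

$$K\Delta\le\delta^{-54k}n,\qquad \Delta\left(\frac m{nK}\right)^{1-1/\ell}=\delta^{-54k}\frac{n^{1/\ell}m^{1-1/\ell}}{K^{2k-1/\ell}}\le\delta^{54k+\ell+90}.\tag1$$

If $\Delta<1$, only the empty set is thin. By (1), this covers $\ell=1$. Assume therefore that $\Delta\ge1$ and $\ell\ge2$.

Suppose the conclusion fails, and apply Lemma 4.5 with $\beta=\delta^{26}$. The resulting sets $Q_1,Q_2$ are thin. We will find a subset of $Q_2$ that does not expand. Write $\eta=1/\ell$ and $g=\Delta^{1/(\ell-1)}$.

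**Step 1: A radius of slow growth.** For $v\in Q_2$, let $n_i(v)=|B_{2i\eta}(v)\cap Q_2|$. Then $n_0(v)=1$ and $n_{\ell-1}(v)\le\Delta$. Each $v$ thus has an index $0\le i\le\ell-2$ with $n_{i+1}(v)\le g\,n_i(v)$. Fix an index $i$ for which this inequality holds on a set $Q^*\subseteq Q_2$ of size at least $\beta n/(4\ell)$.

**Step 2: A set with few nearby edges.** For $z\in Q_2$ and $\theta\in(0,1)$, define

$$A_{z,\theta}=\{v\in Q^*:d(v,z)\le2i\eta,\ \theta\le1/n_i(v)\}.$$

Each $v\in Q^*$ has $n_i(v)$ admissible centers $z$, so

$$\sum_z\int_0^1|A_{z,\theta}|\,d\theta=|Q^*|.$$

Fix a node $y$ within distance $\eta$ of $Q^*$, and let $v_y$ minimize $n_i$ on $B_\eta(y)\cap Q^*$. If $y\in B_\eta(A_{z,\theta})$, then $d(z,v_y)\le2(i+1)\eta$ and $\theta\le1/n_i(v_y)$. The total measure of such pairs $(z,\theta)$ is at most $n_{i+1}(v_y)/n_i(v_y)\le g$. Weighting each $y$ by its degree gives

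$$\sum_z\int_0^1\operatorname{vol}(B_\eta(A_{z,\theta}))\,d\theta\le2mg.$$

Hence some nonempty $A=A_{z,\theta}$ satisfies

$$\operatorname{vol}(B_\eta(A))\le\frac{8\ell mg}{\beta n}|A|.\tag2$$

Moreover, $|A|\le\Delta$, because $A\subseteq B_{2\rho}(z)\cap Q_2$.

**Step 3: The set does not expand.** Let $u\in\Gamma(A)\cap Q_1$ lie outside $B_\eta(A)$. On a shortest path from $u$ to $A$, let $x$ be the last node outside $B_\eta(A)$. Then $x$ has a neighbor in $B_\eta(A)$, and

$$d(u,x)=d(u,A)-d(x,A)<1-\eta=\rho.$$

There are at most $\operatorname{vol}(B_\eta(A))$ choices of $x$. For each of them, $B_\rho(x)\cap Q_1$ has diameter at most $2\rho$, so it has at most $\Delta$ elements. Including the nodes of $B_\eta(A)$ itself, we obtain

$$|\Gamma(A)\cap Q_1|\le2\Delta\operatorname{vol}(B_\eta(A)).$$

Raising the second inequality of (1) to the power $\ell/(\ell-1)$ gives $\Delta g\,m/n\le\delta^{54k+\ell+90}K$. Also $\delta^{\ell+90}\le\beta^3/(2^{12}\ell)$. Together with (2), these bounds yield

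$$|\Gamma(A)\cap Q_1|\le\frac{\beta^2}{256}\,\delta^{54k}K|A|\le\frac{\beta^2}{256}\min\{K|A|,n\}.$$

The last step uses $|A|\le\Delta$ and the first inequality of (1). This contradicts Lemma 4.5. ∎

### 6.6 Proof of Proposition 4.3

Assume (H), and write $r=D_{k,\ell}-1=2\rho+2k-2$.

**Step 1: Removing thin sets.** Remove disjoint thin sets of size at least $\delta^{12}n$ for as long as possible. Let $V_0$ be the remaining set. At most $\delta^{-12}$ sets are removed. By Lemma 4.6, at most $\delta^2n^2\le\delta n^2/2$ pairs of $F$ have both endpoints outside $V_0$. Symmetry then gives $|F\cap(V_0\times V)|\ge\delta n^2/4$.

Let $T$ consist of the nodes of $V_0$ with at least $\delta n/8$ partners in $F$. Then

$$|F\cap(T\times V)|\ge\delta n^2/8.\tag3$$

**Step 2: Large balls inside every large subset.** We claim that every $P\subseteq T$ with $|P|\ge\delta n/32$ contains a node $u$ such that

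$$|B_r(u)\cap P|\ge\delta^{-54}n/K.\tag4$$

Indeed, $|F\cap(P\times V)|\ge\delta^2n^2/256\ge\delta^{10}n^2$. Apply Lemma 4.5 to $P$ and $V$ with $\beta=\delta^{10}$. The set $Q_1\subseteq V_0$ has at least $\delta^{12}n$ elements, so it is not thin. Choose $u\in Q_1$ for which $A_0=B_{2\rho}(u)\cap Q_1$ has more than $\Delta$ elements.

Obtain $A_{j+1}$ by intersecting $\Gamma(A_j)$ with $Q_2$ when $j$ is even, and with $Q_1$ when $j$ is odd. Since $\beta^2/72\ge\delta^{27}$ and $\delta^{27}K\ge1$, induction gives

$$|A_j|\ge\min\{(\delta^{27}K)^j\Delta,\ \delta^{27}n\}.$$

At $j=2k-2$, the first term equals $\delta^{-54}n/K$. The second term is at least as large, since $K\ge\delta^{-81}$. Finally, $A_{2k-2}\subseteq B_r(u)\cap Q_1$. This proves (4).

**Step 3: Choosing the landmark set.** For $v\in V$, let $T_v=\{u\in T:(u,v)\in F\}$. By (3), at least $\delta n/16$ nodes $v$ have $|T_v|\ge\delta n/16$.

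Fix such a $v$. Fewer than $\delta n/32$ nodes $u\in T_v$ satisfy $|B_r(u)\cap T_v|<\delta^{-54}n/K$, since otherwise these nodes would form a set $P$ violating (4). Therefore the number of triples $(u,u',v)$ with

$$(u,v)\in F,\qquad(u',v)\in F,\qquad d(u,u')\le r$$

is at least

$$\frac{\delta n}{16}\cdot\frac{\delta n}{32}\cdot\frac{\delta^{-54}n}{K}\ge\frac{n^3}{K}.$$

Some $u$ is the first entry of at least $n^2/K$ triples. Take $S=B_r(u)$. For each of these triples, $d(u',S)=0$ and $d(v,S)\ge d(u,v)-r\ge1$. Thus $S$ separates at least $n^2/K$ distinct pairs $(u',v)\in F$, contrary to (H). ∎

### 6.7 Proof of Theorem 4.1

Partition the positive distances into at most $\sigma$ classes, each with largest-to-smallest ratio at most $D/D_{k,\ell}$. Either singletons or geometric intervals achieve this.

Fix a class with smallest distance $d_0$, and put $t=d_0/D_{k,\ell}$. A coordinate difference of at least $t$ serves any pair of this class. The unserved pairs of the class form a symmetric set. While there are at least $(\delta/\sigma)n^2$ of them, Proposition 4.3 supplies a landmark coordinate that serves at least $n^2/K$ more, where $K=(\sigma/\delta)^Cm^{\gamma(D)}$.

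The process stops after at most $K$ rounds. Summing over the classes proves the theorem. ∎

### 6.8 Proof of Theorem 4.2

Let $D_{k,\ell}\le D<D_{k,\ell+1}$, and choose $\epsilon\in(0,1)$ with $(1+\epsilon)D<D_{k,\ell+1}$. Fix a graph $H$ from Section 3.1 satisfying Lemma 3.2. Apply Lemma 3.3 with $T=U\cup W$ and $\mu=s^2$. Since $sN\log(sN)=o(\mu N)$, the resulting graph has

$$n=(2+o(1))\mu N=q^{2k\ell-1}(\log q)^{O(1)}$$

nodes and diameter $O(\log n)$.

Suppose an embedding of dimension $R$ leaves at most $\delta n^2$ pairs unserved. By symmetry, at most $\delta n^2/2=(2\delta+o(1))\mu^2N^2$ of them lie in $\bigcup_{u\in U}Y_u\times\bigcup_{w\in W}Y_w$.

Choose a uniform representative $x'\in Y_x$ independently for each terminal $x$. By averaging and Lemma 3.1, some choice gives at least $(1-2\delta-o(1))N^2$ pairs $(u,w)\in U\times W$ such that $(u',w')$ is served and $d_H(u,w)\ge(\ell+1)D_{k,\ell+1}$.

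For each coordinate $f$, the function $f^*(x)=f(x')/((1+\epsilon)\Lambda)$ is $1$-Lipschitz for $d_H$. Each of the pairs above has a coordinate with

$$|f^*(u)-f^*(w)|\ge\frac{(\ell+1)D_{k,\ell+1}}{(1+\epsilon)D}>\ell+1.$$

Lemma 3.2 now gives $R\ge(1-2\delta-o(1))q^\ell/8$. Since $\gamma(D)=\ell/(2k\ell-1)$, this is the claimed bound. ∎

### 6.9 Proof of Theorem 5.1

In this proof, let $\Delta=m^{1/(2k+1)}$. For a nonempty $L\subseteq V$, write

$$r(x)=d(x,L),\qquad O(x)=\{y:d(x,y)<r(x)\},\qquad I(y)=\{x:y\in O(x)\}.$$

Enlarging $L$ only shrinks $O(x)$ and $I(y)$.

**Step 1: Choosing landmarks.** We construct $L$ with

$$|L|=O(m\log m/\Delta),\qquad \operatorname{vol}(O(x))\le\Delta,\qquad |I(y)|\le\Delta\quad\text{for all }x,y.$$

First sample $O(m\log m/\Delta)$ nodes with probabilities proportional to degree. With positive probability, the sample meets, for every $x$, the shortest initial segment of volume greater than $\Delta$ in an ordering by distance from $x$. This gives the volume bound.

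For the last bound we use the resampling argument of Thorup and Zwick (2001). Let $Z=\{y:|I(y)|>\Delta\}$. If $|Z|\le4n/\Delta$, add all of $Z$ to $L$ and stop. Otherwise, add each element of $Z$ independently with probability $\pi=4n/(\Delta|Z|)$.

Afterwards, $\mathbb E|O(x)\cap Z|\le1/\pi$ for each $x$, so $\mathbb E\sum_{y\in Z}|I(y)|\le\Delta|Z|/4$. By Markov's inequality, some outcome adds at most $12n/\Delta$ nodes and leaves at most $|Z|/2$ nodes with $|I(y)|>\Delta$. Thus $O(\log n)$ rounds suffice.

Now fix $u\ne v$, and put $t=d(u,v)/(2k)$.

**Step 2: The case $r(u)+r(v)\ge t$.** Say that $z$ *conflicts* with $v$ if $d(v,z)<r(v)+r(z)$. No node conflicts with $v$ if $v\in L$.

Otherwise, a conflicting $z$ either lies in $O(v)$, or a shortest path from $v$ to $z$ has a first node $y$ outside $O(v)$. In the latter case, $y$ is adjacent to $O(v)$ and $d(y,z)\le d(v,z)-r(v)<r(z)$, so $z\in I(y)$. At most $\Delta+\Delta^2\le2\Delta^2$ nodes therefore conflict with $v$.

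Sample $S\subseteq V$ at rate $1/(2\Delta^2)$, and use the coordinate

$$f_S(x)=\min_{z\in S}\bigl(d(x,z)-r(z)\bigr).$$

Here and below, empty samples are discarded. With probability at least $1/(8\Delta^2)$, the set $S$ contains $u$ and no other node conflicting with $v$. Then $f_S(u)\le-r(u)$ and $f_S(v)\ge\min\{d(u,v)-r(u),r(v)\}$. Hence

$$f_S(v)-f_S(u)\ge\min\{d(u,v),\ r(u)+r(v)\}\ge t.$$

**Step 3: The case $r(u)+r(v)<t$.** We run Matoušek's ball-growing argument inside $L$. By symmetry, assume $r(u)<t/2$. Let $x_j=u$ for even $j$ and $x_j=v$ for odd $j$, and put

$$L_j=\{z\in L:d(z,x_j)<(j+\tfrac12)t\},\qquad0\le j\le k.$$

The set $L_0$ is nonempty. Consecutive sets are disjoint, because their radii sum to at most $2kt$. Put $g=|L|^{1/k}$. Since $|L_k|\le g^k$, there is a first index $j<k$ with $|L_{j+1}|\le g|L_j|$, and $L_j$ is nonempty.

Sample $S\subseteq L$ at a dyadic rate between $1/(4g|L_j|)$ and $1/(2g|L_j|)$. With probability at least $1/(16g)$, it meets $L_j$ and misses $L_{j+1}$. In that event, $d(x_{j+1},S)-d(x_j,S)\ge t$.

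**Step 4: Serving all pairs.** Take $O(\Delta^2\log n)$ independent coordinates from Step 2. For each of the $O(\log n)$ possible rates, take $O(g\log n)$ coordinates from Step 3. A union bound shows that all pairs are served with positive probability. Finally, $\Delta^2=m^{2/(2k+1)}$ and $g=O(m^{2/(2k+1)}\log m)$. ∎

### 6.10 Proof of Theorem 5.2

Choose integers $1\le i\le b$ with

$$a<\frac i{b+1}<\frac2{D+1}.$$

The right inequality says that $Di<2b+2-i$. Let $p>2b$ be a large prime, and let $\phi(x)=(x,x^2,\dots,x^b)\in\mathbb F_p^b$. Using this moment curve to control short cycles is classical; see Wenger (1991).

**Step 1: The graph.** Take layers $0,\dots,i$, each a copy of $\mathbb F_p^b$. Join $(j-1,z)$ to $(j,z+\phi(x))$ for every nonzero square $x$. Join every node to an apex by a separate path of length $b+1$. This graph $H$ has size $\Theta(p^{b+1})$ and diameter $O(1)$.

Let $X$ be the sum of $\phi$ over $i$ independent uniform nonzero squares. Define $Y$ in the same way using nonsquares. The nodes $(0,z)$ and $(i,z+X)$ are always at distance at most $i$.

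We claim that $(0,z)$ and $(i,z+Y)$ are always at distance at least $2b+2-i$. This is clear for paths through the apex. Any other path has $e$ backward steps and $i+e$ forward steps, for some $e\ge0$. It gives an identity

$$\sum_{j=1}^i\phi(y_j)+\sum_{j=1}^e\phi(x'_j)=\sum_{j=1}^{i+e}\phi(x_j),$$

where the $y_j$ are nonsquares and all other arguments are squares. If $i+e\le b$, Newton's identities force the two multisets of arguments to coincide, which is impossible. Hence $i+2e\ge2b+2-i$.

**Step 2: Mixing.** Weil's bound states that $\left|\sum_{y\in\mathbb F_p}\psi(P(y))\right|\le(\deg P-1)\sqrt p$ for a nontrivial additive character $\psi$ and $1\le\deg P<p$ (Lidl and Niederreiter, 1997, Theorem 5.38).

Substitute $x=\omega y^2$, where $\omega$ is $1$ or a fixed nonsquare. It follows that, for every nontrivial character $\chi$ of $\mathbb F_p^b$, the mean of $\chi(\phi(x))$ over either class has modulus at most

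$$\frac{(2b-1)\sqrt p+1}{p-1}\le\nu:=\frac{4b}{\sqrt p}.$$

Let $A,A'\subseteq\mathbb F_p^b$ have densities $\alpha,\alpha'$, and let $z$ be uniform and independent of $X,Y$. Fourier expansion, Cauchy–Schwarz, and Parseval's identity give

$$\bigl|\Pr(z\in A,\ z+X\in A')-\alpha\alpha'\bigr|\le\nu^i\sqrt{\alpha\alpha'}.$$

The same inequality holds for $Y$. If the probability for $X$ is zero, then $\sqrt{\alpha\alpha'}\le\nu^i$, and therefore

$$\Pr(z\in A,\ z+Y\in A')\le2\nu^{2i}=O(p^{-i}).\tag5$$

**Step 3: Counting coordinates.** Choose $\epsilon\in(0,1)$ so that

$$\xi:=\frac{2b+2-i}{(1+\epsilon)D}-i>0.$$

Apply Lemma 3.3 with $\mu=1$ and with $T$ the union of layers $0$ and $i$. The resulting graph has $n=O(p^{b+1}\log p)$ nodes and diameter $O(\log n)$.

Take an embedding that serves all pairs, and rescale its coordinates to functions $f^*$ as in Section 6.8. Every pair $u=(0,z)$, $w=(i,z+Y)$ has a coordinate with $|f^*(u)-f^*(w)|\ge i+\xi$.

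Suppose $f^*(u)>f^*(w)$, and let $\theta$ be the largest multiple of $\xi$ not exceeding $f^*(u)$. Then

$$(u,w)\in\{f^*\ge\theta\}\times\{f^*<\theta-i\}.$$

This rectangle contains no pair at $H$-distance at most $i$, so (5) applies to it. Since $H$ has bounded diameter, only $O(1)$ values of $\theta$ occur for each coordinate. The opposite sign is handled by $-f^*$.

Each coordinate thus accounts for probability $O(p^{-i})$, and the dimension is $\Omega(p^i)$. This exceeds $n^a$ for large $p$. ∎

## 7 Conclusion

We determined the dimension exponent for preserving almost all distances of a worst-case sparse graph, and showed that landmark coordinates attain it. The exponent $\gamma(D)$ equals the exponent $1/D$ known to suffice on random graphs when $D$ is an odd integer, and is strictly larger at every other distortion. Below distortion $2$, the polynomial saving on random graphs cannot be obtained from sparsity, bounded degree, and small diameter.

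Two cases remain open. For all pairs, we have not determined the exponent at non-integer $D\ge7/3$. For almost all pairs, we do not know in general whether the dependence on the diameter can be removed at the points $D=D_{k,\ell}$.
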